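\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lg}{\ensuremath{\mathrm{3LQST}_0}}
\newcommand{\LR}{\ensuremath{\mathrm{3LQST}_0^R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\pow}{\operatorname{pow}}
\newcommand{\rmodels}{\models_{\Sf}}

\title{A short proof of the small model property for a three-sorted
fragment of set theory with restricted quantification and finite
enumerations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Cantone and
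Nicolosi-Asmundo on \LR, a three-sorted set-theoretic language with finite
enumerations in which nested quantifiers obey a linking condition. The
theorem says that every satisfiable formula has a finite model of size
computably bounded in its length, so that satisfiability is decidable. The
proof first narrows the ranges of the quantifiers inside a given model,
leaving the values of all variables unchanged. It then observes that the
resulting structure is isomorphic to an ordinary finite interpretation. No
normal form is needed, and the original bound on the size of the model is
recovered.

\medskip\noindent
\emph{Keywords:} computable set theory, stratified syllogistics,
satisfiability, small model property.
\end{abstract}

\section{Introduction}

\emph{Computable set theory} asks which classes of set-theoretic formulae,
or \emph{syllogistics}, have an algorithmic test for satisfiability; see
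\cite{CFO89,COP01}. In a \emph{stratified} syllogistic, individuals, sets
and collections of sets have separate sorts of variables. Early decision
procedures of this kind are due to Ferro and Omodeo for two sorts
\cite{FO78}, and to Cantone and Cutello for three sorts with singleton,
powerset and general union \cite{CC93}. Cantone and Nicolosi-Asmundo studied
restricted quantification with three and four sorts \cite{CN3,CN4}. In
\cite{CN15} they introduced the three-sorted language \LR, which has finite
enumerations $\{x_1,\dots,x_k\}$, and proved that it has a small model
property and is therefore decidable.

This paper gives a simpler proof of that result. We show that a satisfiable
\LR-formula of length $L$ has a model with $2^{O(L\log L)}$ individuals. The
precise bound is (\ref{bound}) below.

The proof in \cite{CN15} begins with a reduction to normalized conjunctions.
It then changes the domain, the sets and the collections of a model in a
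single step. Justifying this step takes a case analysis of the atoms, two
lemmas commuting the construction with changes of assignment, and a
preservation lemma for each level of quantification, the second of which has
eight hypotheses. We instead perform two independent operations.
\begin{itemize}
\item[(a)] Inside the given model, we let the individual quantifiers range
over a finite set $D^*$ and the set quantifiers over a finite family $\Sf$,
whose members may be infinite. No value changes, so there is nothing to check
about atoms. It is enough that false universal formulae keep a
counterexample.
\item[(b)] We intersect the members of $\Sf$ with $D^*$. The family is chosen
so that this map is an isomorphism onto the powerset of $D^*$. Hence the
shape of the formula and the restriction on its quantifiers play no role
here.
\end{itemize}
This separation removes the normalization, the syntactic substitutions, and
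the need to revisit the atoms under each kind of quantifier.

The ingredients have precedents. The choice of the elements of $D^*$, and the
distinction of two cases through which the linking condition is used, come
from \cite{CN15}; the finite model we reach is essentially the one built
there. Replacing the traces of finitely many given sets by the sets
themselves, so as to embed a finite powerset in a larger model, is a device
used by Dawar, Forster and McKenzie for $\exists^*\forall^*$ sentences of
type theory \cite[Lemma~3.1]{DFM}. Operation (a) follows the Tarski--Vaught
test \cite{TV57}, and (b) is the usual collapse of an extensional structure.
That $s-1$ points suffice to separate $s$ sets is Bondy's theorem
\cite{Bondy} (see also \cite{CF95,PPR97}). Our contribution is the
decomposition into (a) and (b). Everything it needs is proved below.

Section~\ref{language} recalls the language. Section~\ref{relativized}
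treats operation (b), and Section~\ref{satisfiability} treats (a) and
completes the proof. Section~\ref{expressiveness} gives two examples on the
limits of the theorem, and Section~\ref{conclusions} concludes.

\section{The languages \Lg\ and \LR}\label{language}

We use the definitions of \cite{CN15}. The language \Lg\ has
\emph{individual variables} $x,y,z,\dots$, \emph{set variables}
$X,Y,Z,\dots$, and \emph{collection variables} $A,B,\dots$. Its \emph{atoms}
are
\begin{itemize}
\item \emph{level 0:}\quad $x=y$,\quad $x\in X$,\quad
$\{x_1,\dots,x_k\}=X$,\quad $\{x_1,\dots,x_k\}\in A$;
\item \emph{level 1:}\quad $X=Y$,\quad $X\in A$.
\end{itemize}
Here $k\ge 1$ is the \emph{length} of the \emph{enumeration}
$\{x_1,\dots,x_k\}$. The \emph{purely universal formulae} are
\begin{itemize}
\item \emph{level 0:} $(\forall z_1)\dots(\forall z_n)\varphi_0$, where
$n\ge1$ and $\varphi_0$ is a propositional combination of level 0 atoms;
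\item \emph{level 1:} $(\forall Z_1)\dots(\forall Z_m)\varphi_1$, where
$m\ge1$ and $\varphi_1$ is a propositional combination of atoms and of purely
universal formulae of level 0.
\end{itemize}
The variables of a prefix may be assumed distinct. A \emph{\Lg-formula} is a
propositional combination of atoms and purely universal formulae.

An \emph{interpretation} $\M=(D,M)$ consists of a nonempty domain $D$ and
values $Mx\in D$, $MX\subseteq D$ and $MA\subseteq\pow(D)$ for the variables,
where $\pow$ denotes the powerset. Equality, membership and enumerations have
their usual meaning. Individual quantifiers range over $D$ and set
quantifiers over $\pow(D)$. We write $\M[\vec v/\vec a]$ for the result of
giving the variables $\vec v$ the values $\vec a$. A \emph{counterexample} to
$(\forall\vec v)\varphi$ in $\M$ is a tuple $\vec a$ such that
$\M[\vec v/\vec a]\not\models\varphi$.

\subsection{The restriction on nested quantifiers}

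A \Lg-formula belongs to \LR\ if, whenever it contains a purely universal
formula $(\forall z_1)\dots(\forall z_n)\varphi_0$ inside a purely universal
formula $(\forall Z_1)\dots(\forall Z_m)\varphi_1$, the \emph{linking
condition}
\begin{equation}\label{link}
\neg\varphi_0\;\rightarrow\;\bigwedge_{i=1}^{n}\bigwedge_{j=1}^{m} z_i\in Z_j
\end{equation}
is true in all interpretations. Thus every entry of a counterexample to the
inner formula belongs to the value of every $Z_j$.

\section{Relativized quantifiers}\label{relativized}

Fix a domain $D$ and an integer $l\ge0$. Given a nonempty $D^*\subseteq D$,
we call $S^*=S\cap D^*$ the \emph{trace} of $S\subseteq D$ on $D^*$.

\begin{definition}
A family $\Sf\subseteq\pow(D)$ is an \emph{$l$-copy} of $\pow(D^*)$ if
\begin{itemize}
\item[(i)] $S\mapsto S^*$ is a bijection from $\Sf$ onto $\pow(D^*)$, and
\item[(ii)] every subset of $D^*$ with at most $l$ elements belongs to $\Sf$.
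\end{itemize}
For such a family and an interpretation $\M=(D,M)$, we write
$\M\rmodels\theta$ if $\theta$ is true in $\M$ when individual quantifiers
range over $D^*$ and set quantifiers over $\Sf$. Atoms keep their meaning.
The \emph{collapse} of $\M$ is the interpretation $\M^*=(D^*,M^*)$ given by
\[
M^*x=Mx,\qquad M^*X=(MX)^*,\qquad M^*A=\{S^*: S\in MA\cap\Sf\},
\]
except that $M^*x$ is some fixed element of $D^*$ if $Mx\notin D^*$.
\end{definition}

The first lemma says that taking traces is an isomorphism.

\begin{lemma}\label{collapse}
Let $\Sf$ be an $l$-copy of $\pow(D^*)$, and let $\theta$ be a \Lg-formula
whose enumerations have length at most $l$. If $\M$ gives the free individual
variables of $\theta$ values in $D^*$ and its free set variables values in
$\Sf$, then
\[
\M\rmodels\theta\quad\Longleftrightarrow\quad\M^*\models\theta .
\]
\end{lemma}

\begin{proof}
We use induction on $\theta$. For $u\in D^*$ and $S,T\in\Sf$ we have
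\[
u\in S\iff u\in S^*,\qquad S=T\iff S^*=T^*,\qquad S\in MA\iff S^*\in M^*A,
\]
the last two by the injectivity in (i). By (ii), the value of an enumeration
of at most $l$ elements of $D^*$ belongs to $\Sf$, and it is its own trace.
This settles all atoms. Connectives are immediate. For quantifiers, the
collapse is defined variable by variable, so giving $z$ the value $u\in D^*$,
or $Z$ the value $S\in\Sf$, gives it the value $u$, or $S^*$, in the collapse
and changes nothing else. By (i), $S^*$ ranges over all of $\pow(D^*)$.
\end{proof}

The second lemma provides copies that contain prescribed sets.

\begin{lemma}\label{copy}
Let $\F$ be a family of at most $s$ subsets of $D$, where $s\ge1$ is an
integer. There is a set $D_0\subseteq D$ with $|D_0|\le(l+2)s-1$ such that,
for every nonempty $D^*$ with $D_0\subseteq D^*\subseteq D$, some $l$-copy
$\Sf$ of $\pow(D^*)$ satisfies
\begin{equation}\label{between}
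\F\;\subseteq\;\Sf\;\subseteq\;\F\cup\pow(D^*).
\end{equation}
\end{lemma}

\begin{proof}
Put into $D_0$ some $\min(l+1,|S|)$ elements of each $S\in\F$. Then, while two
distinct members of $\F$ have the same trace on $D_0$, add an element of
their symmetric difference. Each addition increases the number of distinct
traces of members of $\F$, so there are at most $s-1$ additions.

Given $D^*$, obtain $\Sf$ from $\pow(D^*)$ by replacing $S^*$ with $S$, for
each $S\in\F$. These traces are pairwise distinct, so (i) and (\ref{between})
hold. If $S\in\F$ and $|S^*|\le l$, then all of $S$ was put into $D_0$, and
$S^*=S$ is replaced by itself. This gives (ii).
\end{proof}

\section{Deciding satisfiability of \LR-formulae}\label{satisfiability}

Let $\psi$ be any \LR-formula and let $\M=(D,M)$ be a model of $\psi$. Denote
by
\begin{itemize}
\item $v_0$ and $v_1$ the numbers of free individual and free set variables
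of $\psi$;
\item $l$ the greatest length of an enumeration in $\psi$;
\item $p$ and $q$ the numbers of occurrences in $\psi$ of purely universal
formulae of levels 0 and 1, and $n$ and $m$ the respective greatest lengths
of their prefixes.
\end{itemize}
An empty maximum is $0$. Put $s=\max(1,v_1+qm)$.

If an occurrence of a purely universal formula of level 0 lies inside a
purely universal formula $(\forall Z_1)\dots(\forall Z_r)\varphi_1$, its
\emph{arguments} are $\vec Z=(Z_1,\dots,Z_r)$. Otherwise $r=0$ and its
arguments form the empty tuple.

\subsection{Choice of the finite universe}

Let $\F$ consist of the values in $\M$ of the free set variables of $\psi$,
together with the entries of one counterexample to each purely universal
formula of level 1 in $\psi$ that is false in $\M$. Then $|\F|\le s$. Let
$D^*$ consist of
\begin{itemize}
\item the values in $\M$ of the free individual variables of $\psi$;
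\item the elements of the set $D_0$ given by Lemma~\ref{copy};
\item for each occurrence $\chi$ in $\psi$ of a purely universal formula of
level 0, with arguments $Z_1,\dots,Z_r$, and each $\vec S\in\F^r$, the entries
of one counterexample to $\chi$ in $\M[\vec Z/\vec S]$, if there is one.
\end{itemize}
If this yields no element, let $D^*$ be any one-element subset of $D$. In
either case,
\begin{equation}\label{bound}
|D^*|\;\le\; v_0+(l+2)s-1+p\,n\,s^m .
\end{equation}
Let $\Sf$ be the $l$-copy of $\pow(D^*)$ given by Lemma~\ref{copy}, and let
$\M^*$ be the collapse of $\M$.

\subsection{Correctness of the construction}

\begin{theorem}\label{main}
If $\M$ is a model of a \LR-formula $\psi$, then so is the interpretation
$\M^*$ constructed above.
\end{theorem}

\begin{proof}
The free individual and set variables of $\psi$ have values in $D^*$ and in
$\F\subseteq\Sf$. By Lemma~\ref{collapse}, it therefore suffices to show that
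$\M\rmodels\psi$. By definition, $\models$ and $\rmodels$ agree on
quantifier-free formulae.

\emph{Level 0.} Let $\chi$ be an occurrence in $\psi$ of a purely universal
formula of level 0, with arguments $Z_1,\dots,Z_r$, and let
$\vec S\in\Sf^r$. We claim that $\models$ and $\rmodels$ agree on $\chi$ in
$\M[\vec Z/\vec S]$. As the matrix of $\chi$ is quantifier-free, we need only
show that if $\chi$ has a counterexample there, then it has one with entries
in $D^*$. If every $S_j$ is in $\F$ (in particular, if $r=0$), we put one
into $D^*$. Otherwise some $S_j$ is a subset of $D^*$ by (\ref{between}), and
by (\ref{link}) every counterexample has its entries in that $S_j$.

\emph{Level 1.} Let $(\forall Z_1)\dots(\forall Z_r)\varphi_1$ be a purely
universal formula of level 1 in $\psi$. By the previous paragraph, $\models$
and $\rmodels$ agree on $\varphi_1$ in $\M[\vec Z/\vec S]$ for every
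$\vec S\in\Sf^r$. So if the formula is true in $\M$, it remains true under
$\rmodels$. If it is false in $\M$, it has a counterexample in
$\F^r\subseteq\Sf^r$, and it remains false.

Thus, in $\M$, the two relations agree on all the atoms and purely universal
formulae of which $\psi$ is a propositional combination. Hence
$\M\rmodels\psi$.
\end{proof}

\begin{corollary}\label{decidable}
Every satisfiable \LR-formula has a model whose domain obeys the bound
(\ref{bound}), which is $2^{O(L\log L)}$ for formulae of length $L$.
Satisfiability of \LR-formulae is decidable.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{main}, since
$v_0,l,p,n,m\le L$ and $s\le L+L^2$. To decide $\psi$, compute the right-hand
side $b$ of (\ref{bound}). For each $d$ with $1\le d\le b$, evaluate $\psi$
under the finitely many assignments to its free variables over the domain
$\{1,\dots,d\}$.
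\end{proof}

\begin{remark}
The explicit bound of \cite[Section~4.2]{CN15} concerns \emph{normalized
conjunctions}, whose conjuncts are atoms, negated atoms, or purely universal
formulae. In a model of such a conjunction no universal conjunct has a
counterexample. So $|\F|\le v_1$, and only nested formulae of level 0
contribute counterexamples to $D^*$. Hence (\ref{bound}) holds with
$s=\max(1,v_1)$ and with $p$ and $n$ referring to the nested formulae alone.
This recovers the bound of \cite{CN15}.
\end{remark}

\begin{remark}
One can also decide whether a \Lg-formula belongs to \LR. The negation of
(\ref{link}) is quantifier-free, hence is itself a \LR-formula, and
Corollary~\ref{decidable} applies to it.
\end{remark}

\section{Expressiveness and the size of models}\label{expressiveness}

Many set-theoretic constructs are expressed in \LR\ in
\cite[Section~5]{CN15}. We add two examples, which are not needed for the
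proof.

First, no polynomial can replace the bound (\ref{bound}). Consider the
conjunction of the formulae $(\forall z)\neg(z\in X_j\wedge z\in Y_j)$, for
$1\le j\le m$, with
\[
(\forall Z_1)\dots(\forall Z_m)\Bigl(\,
\bigwedge_{j=1}^m(Z_j=X_j\vee Z_j=Y_j)\;\rightarrow\;
\neg(\forall z)\neg\bigwedge_{j=1}^m z\in Z_j\Bigr).
\]
This is a \LR-formula with $O(m)$ symbols. It is satisfied over $\{0,1\}^m$
by letting $X_j$ and $Y_j$ be the sets of points with $j$th coordinate $0$
and $1$, respectively. In any model, the $2^m$ ways of choosing one set from
each pair give nonempty, pairwise disjoint intersections. So every model has
at least $2^m$ individuals.

Second, the proof of Theorem~\ref{main} uses the fact that counterexamples
lie in \emph{every} $Z_j$. The small model property fails if $\bigwedge_j$ is
weakened to $\bigvee_j$ in (\ref{link}). Indeed, let $\chi$ be
\[
(\forall z_1)(\forall z_2)\Bigl(\,\bigwedge_{i=1}^2
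\bigl(z_i\in Z_2\wedge\neg(z_i\in Z_1)\bigr)\rightarrow z_1=z_2\Bigr).
\]
It says that $|Z_2\setminus Z_1|\le1$, and its counterexamples lie in $Z_2$.
In any model of
\[
(\forall z)\neg(z\in X)\;\wedge\;X\in A\;\wedge\;\neg(Y\in A)\;\wedge\;
(\forall Z_1)(\forall Z_2)\bigl((Z_1\in A\wedge\chi)\rightarrow Z_2\in A\bigr),
\]
induction shows that every finite subset of $D$ belongs to $MA$, so $MY$ is
infinite. A model exists: take $D$ infinite, $MX=\emptyset$, $MY=D$, and let
$MA$ consist of the finite subsets of $D$. The linking condition is printed
in the weaker form in the arXiv text of \cite{CN3}, so the small model
property stated there should be read with (\ref{link}), the form used in
\cite{CN4,CN15}.

\section{Conclusions and future work}\label{conclusions}

The small model property of \LR\ rests on the inclusions (\ref{between}).
They give a copy of a finite powerset in which each member is either one of a
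few sets fixed in advance or a subset of the finite universe. Counterexamples
are collected beforehand when all arguments are of the first kind, and the
linking condition supplies them in every other case. It would be worth
examining whether the same decomposition shortens the treatment of the
four-sorted language of \cite{CN4}.

\begin{thebibliography}{99}

\bibitem{Bondy} J.~A. Bondy. Induced subsets. \emph{J. Combin. Theory
Ser.~B} 12 (1972), 201--202.

\bibitem{CC93} D. Cantone and V. Cutello. Decision procedures for stratified
set-theoretic syllogistics. In \emph{Proceedings of ISSAC '93}, ACM, 1993.

\bibitem{CF95} D. Cantone and A. Ferro. Techniques of computable set theory
with applications to proof verification. \emph{Comm. Pure Appl. Math.} 48
(1995).

\bibitem{CFO89} D. Cantone, A. Ferro and E. Omodeo. \emph{Computable Set
Theory}. Clarendon Press, 1989.

\bibitem{CN3} D. Cantone and M. Nicolosi-Asmundo. On the satisfiability
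problem for a 3-level quantified syllogistic. arXiv:1304.2412.

\bibitem{CN4} D. Cantone and M. Nicolosi-Asmundo. On the satisfiability
problem for a 4-level quantified syllogistic and some applications to modal
logic (extended version). arXiv:1209.1943.

\bibitem{CN15} D. Cantone and M. Nicolosi-Asmundo. The decision problem for a
three-sorted fragment of set theory with restricted quantification and finite
enumerations. arXiv:1506.01476; \emph{Electron. Notes Theor. Comput. Sci.}
322 (2016). Our references are to the arXiv version.

\bibitem{COP01} D. Cantone, E. Omodeo and A. Policriti. \emph{Set Theory for
Computing}. Springer, 2001.

\bibitem{DFM} A. Dawar, T. Forster and Z. McKenzie. Decidable fragments of
the Simple Theory of Types with Infinity and NF. arXiv:1406.4384.

\bibitem{FO78} A. Ferro and E. Omodeo. An efficient validity test for
formulae in extensional two-level syllogistic. \emph{Le Matematiche} 33
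(1978).

\bibitem{PPR97} F. Parlamento, A. Policriti and K.~P.~S.~B. Rao. Witnessing
differences without redundancies. \emph{Proc. Amer. Math. Soc.} 125 (1997),
587--594.

\bibitem{TV57} A. Tarski and R.~L. Vaught. Arithmetical extensions of
relational systems. \emph{Compositio Math.} 13 (1957), 81--102.

\end{thebibliography}
\end{document}
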